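# NEARLY PARAMETRIC INFERENCE FOR QUASI-POLYNOMIAL MCKEAN-VLASOV EQUATIONS WITHOUT ERGODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** One path of a $d$-dimensional McKean-Vlasov equation with unit diffusion coefficient is observed on $[0,T]$, continuously or with a sampling step at most $T^{-\kappa}$ for some $\kappa>0$. The drift is a polynomial in the position, whose lower order terms may have trigonometric coefficients. Its leading term is confining, of degree at least three, and independent of the law. We assume that the moments of the solution stay bounded, but not that its law converges: there may be several invariant distributions, and the law may oscillate or move chaotically. Under a time-averaged identifiability condition, we build a minimum contrast estimator whose mean square error is $T^{-1+o(1)}$, uniformly over such solutions. The exponent cannot be improved in general. When the confinement and the interaction are both polynomial, all their coefficients (up to a common additive constant) are recovered at this rate as soon as the mean keeps moving in every direction. At equilibrium these coefficients are not identifiable.

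*MSC2020 subject classifications:* 62M05, 62F12, 60J60, 60H10.

*Keywords and phrases:* McKean-Vlasov equations, Single trajectory, Non-ergodic models, Discrete observations, Reciprocal characteristics, Instrumental variables.

## 1. INTRODUCTION

McKean-Vlasov stochastic differential equations [19] describe a typical member of a large population with mean-field interaction. Their long time behaviour is much richer than that of ordinary diffusions. Even with strong confinement and nondegenerate noise, there may be several invariant distributions [4], or the law may oscillate forever ([29], [17], [20]).

Inference for these models has followed two lines. In the first one, many particles are observed on a fixed time interval (see *e.g.* [12], [5], [21]), and their empirical measure reveals the law at each instant. In the second one, a single particle, or very few, is observed for a long time ([7], [8], [3], [22], [23], [24], [30], [31]). We follow the second line and consider

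$$
dX_t=S(\theta,X_t,\mu_t)\,dt+dW_t,\qquad S(\theta,x,\mu)=\int k(\theta,x,y)\,\mu(dy),\qquad \mu_t=\mathcal L(X_t), \tag{1}
$$

where $W$ is a Brownian motion in $\mathbb R^d$. Both $\theta$ and $\mu_0$ are unknown. The main case is $k=f(x)-\Phi(x-y)$, with a confinement $f$ and an interaction $\Phi$.

The results of the second line rest on the convergence of $\mu_t$ to an invariant distribution, which can then be learnt from time averages. Genon-Catalot and Larédo [7] treat the stationary, one-dimensional, convex case. They plug the smoothed occupation measure of the path into the likelihood and obtain the rate $\sqrt T$. They close with three questions: discrete observations, higher dimension, and several invariant distributions.

Out of equilibrium this principle breaks down. The occupation measure estimates $T^{-1}\int_0^T\mu_t\,dt$, whereas the drift at time $t$ involves $\mu_t$, from which only one point is seen. Fitting the whole flow $(\mu_t)$ is not a general remedy, since a chaotic orbit observed in Gaussian noise need not be recoverable [14]. For dynamical systems observed in independent noise, there are consistency results [18] and moment estimators for particular maps [25]. Here, however, the hidden state is seen only through the force at the current position of the particle, and this position is itself driven by the noise. We know of no earlier rate of convergence for one path of (1) that covers arbitrary long time behaviour of the law.

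We prove that, for a large class of kernels, equilibrium can be dispensed with at almost no cost in the rate. The class consists of the kernels that are quasi-polynomial in $x$, with a confining leading term of degree at least three that does not depend on $y$. The solution must have bounded moments and satisfy a time-averaged form of the identifiability condition of [7]. Then

$$
\mathbb E|\widehat\theta_T-\theta_0|^2\le T^{-1+o(1)}
$$

uniformly, in any dimension, and with any sampling step at most $T^{-\kappa}$ (Theorem 2). For this class and at the level of rates, this answers the three questions of [7] together. In the stationary one-dimensional case the results of [7] remain sharper: they allow more general kernels and give a limit law.

The absence of equilibrium can even help. A stationary path determines only $f-\Phi\star\pi$, where $\pi$ is the invariant distribution. We show that one path determines polynomial $f$ and $\Phi$ separately, at the above rate, when the mean of $\mu_t$ keeps moving in all directions (Example 2). That transients can restore identifiability was observed in [21], where all the particles are seen.

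The method has three steps. The bridges of a diffusion depend on its drift only through its *reciprocal characteristics*, a notion due to Krener and Clark ([2], [15], [13]; see [27] for the related integration by parts formulas). We first measure these characteristics from short bridges of the path. The measurements are very noisy, but they are unbiased to any prescribed order *given the endpoints*, and their variance exponent does not depend on that order. They can therefore be multiplied together and by functions of the position. Removing nuisance parameters by conditioning is a classical idea [1]. Next, we show that superlinear confinement makes the drift a differential polynomial of its characteristics. Finally, polynomials in the past drift serve as instruments in a generalized method of moments [10].

Section 2 gives the assumptions. Section 3 contains the identifiability condition, the estimation of the correlations of the hidden drift (Theorem 1) and the estimation of $\theta$ (Theorem 2). Examples are in Section 4, the main lemmas in Section 5 and final remarks in Section 6. Section 7 recalls classical tools. The remaining proofs are in Sections 8, 9 and 10.

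## 2. ASSUMPTIONS AND PRELIMINARIES

We write $\langle x\rangle=1+|x|$, $\mu(g)=\int g\,d\mu$, $\operatorname{curl}u=(\partial_iu_j-\partial_ju_i)_{i,j}$, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on the model and on the fixed integers and exponents of a statement. They never depend on the horizon, the time steps, the current time, $\theta_0$ or the solution.

A *quasi-polynomial* is a real function $u(x)=\sum_\xi u_\xi(x)e^{i\xi\cdot x}$, with finitely many frequencies $\xi\in\mathbb R^d$ and complex polynomials $u_\xi$. This representation is unique. The degree of $u$ is the largest degree of the $u_\xi$. We denote by $[u]_j$ the function obtained by keeping the homogeneous part of degree $j$ of each $u_\xi$.

Fix an odd integer $p\ge3$, a finite symmetric set $\Xi\subset\mathbb R^d$ containing $0$, and $c_0,C_0>0$. Let $\mathcal H$ be the space of homogeneous polynomial vector fields of degree $p$. Let $\mathcal V$ be the space of quasi-polynomial vector fields of degree at most $p-1$ with frequencies in $\Xi$. We fix a basis of $\mathcal W=\mathcal H\oplus\mathcal V$, use the Euclidean norm of the coordinates, and set

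$$
\mathcal A=\{a\in\mathcal H:\ \|a\|\le C_0,\ \ x\cdot a(x)\le-c_0|x|^{p+1}\text{ for all }x\}.
$$

This set is compact and convex. The parameter set $\Theta\subset\mathbb R^{d'}$ is compact, and we assume:

- **[H1]** For $\theta\in\Theta$, $k(\theta,\cdot,y)=a_\theta+h(\theta,y)$ with $a_\theta\in\mathcal A$ and $h(\theta,y)\in\mathcal V$.
- **[H2]** The coordinates $k_l(\theta,y)$ of $k(\theta,\cdot,y)$ in $\mathcal W$ extend to $C^\infty$ functions on $\mathbb R^{d'}\times\mathbb R^d$. They and all their derivatives have polynomial growth in $y$, locally uniformly in $\theta$.
- **[H3]** The process $X$ solves (1) for some $\theta_0\in\Theta$, and $\sup_{t\ge0}\mathbb E|X_t|^q\le M_q$ for all integers $q$, where $(M_q)$ is a given sequence.

A solution satisfying [H3] is called *admissible*. Uniqueness for (1) is not needed.

If $k=f(x)-\Phi(x-y)$ with $f,\Phi\in\mathcal W$, then [H1] only asks that the $\mathcal H$-component of $f-\Phi$ belong to $\mathcal A$. Quasi-polynomials are exactly the continuous functions of polynomial growth whose translates span a finite-dimensional space (see [6]). They are thus the convolution interactions of finite rank.

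If moreover $\Phi\in\mathcal V$, then [H3] is only a condition on the initial law. Indeed, for a solution with locally bounded moments and $q\ge 2$, Itô's formula gives $\frac d{dt}\mathbb E|X_t|^q\le C-c\,\mathbb E|X_t|^{q+p-1}$.

We shall view $X$ as an ordinary diffusion in a deterministic, unknown, time-dependent field:

$$
dX_t=b(t,X_t)\,dt+dW_t,\qquad b(t)=a+v(t),\quad a\in\mathcal A,\ v(t)\in\mathcal V. \tag{2}
$$

Let $P^b_{s,t}$ be the transition kernels of (2).

**Proposition 1.** *Let $v$ be continuous with $\|v(t)\|\le R_0$. Let $q\ge2$ and $|g|\le\langle\cdot\rangle^q$. The following bounds are uniform in $a$, $v$ and $g$.*

1. *$P^b_{s,t}\langle\cdot\rangle^q(x)\lesssim\langle x\rangle^q$.*
2. *$|P^b_{s,t}g(x)-P^b_{s,t}g(x')|\lesssim e^{-c(t-s)}(\langle x\rangle^q+\langle x'\rangle^q)$.*
3. *If $\mathbb E|X_0|^2\le M_2$, then $\mu_t(dx)\ge c\,\mathbf 1_{|x|\le1}dx$ for $t\ge1$.*
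4. *For fixed $x,L$ and two such fields, $|P^b_{0,L}g(x)-P^{b'}_{0,L}g(x)|\lesssim\sup_{t\le L}\|b(t)-b'(t)\|^{1/2}$.*

Point 2 says that a particle forgets its starting point *in a given field*. It says nothing on the stability of the nonlinear flow $(\mu_t)$.

Given a sequence $(R_j)_{j\ge0}$, let $\mathcal B$ be the set of fields as in (2) with $v\in C^\infty(\mathbb R_+,\mathcal V)$ and $\sup_t\|v^{(j)}(t)\|\le R_j$ for all $j$. A *$\mathcal B$-diffusion* is a solution of (2) with $b\in\mathcal B$ and $\mathbb E|X_0|^q\le M_q$ for all $q$.

**Proposition 2.** *Assume [H1]-[H2]. One can choose $(R_j)$ so that every admissible solution is a $\mathcal B$-diffusion, with $b(t)=S(\theta_0,\cdot,\mu_t)$.*

We keep this choice. The coordinates of $b(t)$ in $\mathcal W$ then satisfy

$$
b_l(t)=\mu_t\big(k_l(\theta_0,\cdot)\big). \tag{3}
$$

## 3. ESTIMATION RESULTS

Fix $\kappa>0$. The data are $(X_{j\Delta},\ j\Delta\le T)$, where $0<\Delta\le T^{-\kappa}$. A continuous record is handled by sampling it.

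### 3.1. Identifiability

Set

$$
K_T(\theta_0,\theta)=\frac1T\int_0^T\!\!\int|S(\theta,x,\mu_t)-S(\theta_0,x,\mu_t)|^2\,\mu_t(dx)\,dt,
$$

where $(\mu_t)$ is the true flow. For $\lambda>0$, our only statistical assumption is

- **[S$_\lambda$]** $K_T(\theta_0,\theta)\ge\lambda|\theta-\theta_0|^2$ for all $\theta\in\Theta$.

This is the usual condition for the likelihood in which the true flow is treated as a known covariate. In the stationary case, $K_T$ is the function $\widetilde K$ of [7], and [S$_\lambda$] follows for some $\lambda$ from assumptions [S4]-[S5] of that paper. For linear parametrizations, it can fail only because of a true lack of identifiability.

**Proposition 3.** *Assume [H1]-[H3] and that $k$ is affine in $\theta$. At least one of the following holds.*

1. *There is $\lambda>0$ such that [S$_\lambda$] holds for all large $T$.*
2. *For some $t_n\to\infty$ and some $w\ne0$, the processes $X_{t_n+\cdot}$ converge in law to a process that solves (1) for all the parameters $\theta_0+sw$, $s\in\mathbb R$.*

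### 3.2. Nonparametric estimation of the correlations of the hidden field

Let $r\ge1$ be an integer and $T\ge2r+4$. We denote by $\operatorname{Av}[u_t]$ the arithmetic mean of $u_t$ over the sampling times $t\in[r,T-1]$. A *monomial with lags in $[0,r]$* is a function

$$
Z_t=b_{l_1}(t-s_1)\cdots b_{l_J}(t-s_J),\qquad J\ge0,\quad s_i\in[0,r].
$$

**Theorem 1.** *Let $Z$ be a monomial with lags in $[0,r]$ and let $\varepsilon>0$. There are statistics $\widehat Z_t$, computed from the data, such that for every $q$,*

$$
\mathbb E\Big(\operatorname{Av}\big[\widehat Z_t\,g(X_t)\big]-\operatorname{Av}\big[Z_t\,\mu_t(g)\big]\Big)^2\lesssim T^{-1+\varepsilon}, \tag{4}
$$

*uniformly over all $\mathcal B$-diffusions and all Borel functions $g$ with $|g|\le\langle\cdot\rangle^q$.*

For $Z=1$, this is the estimation of the averaged law by the occupation measure. For $g=1$, it gives all the time-averaged correlation functions of the field, of any order. No model for the evolution of $v(t)$ is used.

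### 3.3. Minimum contrast estimator

Let $\mathcal Z_r$ be the finite set of monomials with at most $r$ factors and lags in $2^{-r}\mathbb Z\cap[0,r]$. These sets increase with $r$. Multiplying (3) by $Z_t$ and averaging gives

$$
\operatorname{Av}[Z_tb_l(t)]=\operatorname{Av}[Z_t\,\mu_t(k_l(\theta_0,\cdot))].
$$

Theorem 1 provides estimators of both sides. We therefore set

$$
\Lambda_T(\theta)=\sum_{Z\in\mathcal Z_r}\sum_l\Big(\operatorname{Av}\big[\widehat{(Zb_l)}_t-\widehat Z_t\,k_l(\theta,X_t)\big]\Big)^2, \tag{5}
$$

and let $\widehat\theta_T^{\,r,\varepsilon}$ be a measurable minimizer of $\Lambda_T$ on $\Theta$. Neither the nonlinear Fokker-Planck equation nor an invariant distribution enters this definition. When $k$ is affine in $\theta$, the contrast is quadratic.

**Theorem 2.** *Assume [H1]-[H2] and $\Delta\le T^{-\kappa}$. Let $\mathcal S(\lambda,T)$ be the set of admissible solutions, with any $\theta_0\in\Theta$ and any initial law, that satisfy [S$_\lambda$] at horizon $T$.*

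1. *For every $\lambda>0$ there is $r(\lambda)$ such that, for $r\ge r(\lambda)$ and $\varepsilon>0$,*
$$
\sup_{\mathcal S(\lambda,T)}\mathbb E\big|\widehat\theta_T^{\,r,\varepsilon}-\theta_0\big|^2\le C(\lambda,r,\varepsilon)\,T^{-1+\varepsilon}.
$$
2. *There is a deterministic $r_T\to\infty$, independent of $\lambda$, such that $\widehat\theta_T=\widehat\theta_T^{\,r_T,1/r_T}$ satisfies, for every $\lambda>0$,*
$$
\sup_{\mathcal S(\lambda,T)}\mathbb E\big|\widehat\theta_T-\theta_0\big|^2\le T^{-1+o(1)}.
$$

The exponent $-1$ cannot be improved in general, even with continuous observation. Take $d=1$, $k=-x^3-\theta x$, $\Theta=[0,1]$ and $X_0=0$. Condition [S$_\lambda$] holds by Proposition 1(3). The relative entropy between two path laws is $O(T|\theta-\theta'|^2)$, so Le Cam's two-point bound gives a minimax risk at least $c/T$.

## 4. EXAMPLES

**Example 1. Phase transitions.** Let $d=1$ and $k=-\alpha P(x)-\beta(x-y)$. Here $P$ is a known monic polynomial of degree $p$, and $(\alpha,\beta)$ ranges over a compact subset of $(0,\infty)\times\mathbb R$. This is the polynomial case of Example 2 of [7], without convexity. It includes Dawson's model $P(x)=x^3-x$.

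The coefficients of $x^p$ and $x$ in $S(\theta,x,\mu)$ determine $(\alpha,\beta)$ linearly. By Proposition 1(3), [S$_\lambda$] holds for $T\ge2$, with the same $\lambda$ for all admissible solutions. Theorem 2 is therefore uniform across the phase transition, critical point included.

**Example 2. Unknown confinement and unknown interaction.** Let $k=f(x)-\Phi(x-y)$, where $f$ and $\Phi$ are polynomial vector fields of degree at most $p$ and $[f-\Phi]_p\in\mathcal A$. We normalize by $\Phi(0)=0$. The parameter $\theta$ is the list of all the coefficients.

Suppose first that the solution is stationary with law $\pi$. The same process then solves (1) for $(f+\Psi\star\pi,\Phi+\Psi)$, whatever the polynomial field $\Psi$, so $\Phi$ is not identifiable. Likewise, a contrast in which $\mu_t$ is replaced by a single measure $\widehat\pi$ depends only on $f-\Phi\star\widehat\pi$. It cannot separate $f$ from $\Phi$, in any regime.

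Now let $m_t=\mathbb EX_t$, $\overline m=T^{-1}\int_0^Tm_t\,dt$ and

$$
\Sigma_T=\frac1T\int_0^T(m_t-\overline m)(m_t-\overline m)^{\top}dt .
$$

**Proposition 4.** *In this model, for every $\lambda_0>0$ there are $\lambda>0$ and $T_0$ with the following property. If $T\ge T_0$, every admissible solution with $\Sigma_T\ge\lambda_0\,\mathrm{Id}$ satisfies [S$_\lambda$]. Hence $f$ and $\Phi$ are estimated with mean square error $T^{-1+o(1)}$, uniformly over these solutions.*

*Proof.* Suppose not. There are then admissible solutions, horizons $T_n\to\infty$ with $\Sigma_{T_n}\ge\lambda_0\mathrm{Id}$, and pairs $(f_n,\Phi_n)$ of norm one with $\Phi_n(0)=0$, such that

$$
\iint|f_n-\Phi_n\star\mu|^2\,d\mu\ Q_n(d\mu)\to0,\qquad Q_n=\frac1{T_n}\int_0^{T_n}\delta_{\mu_t}\,dt.
$$

The laws with moments bounded by $(M_q)$ form a weakly compact set, on which all moments are continuous. Along a subsequence, $Q_n\to Q$ and $(f_n,\Phi_n)\to(f_*,\Phi_*)\ne0$.

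By Proposition 1(3), each $\mu$ in the support of $Q$ dominates a multiple of Lebesgue measure on the unit ball. So the polynomials $f_*$ and $\Phi_*\star\mu$ coincide, and $\Phi_*\star(\mu-\mu')=0$ for all $\mu,\mu'$ in this support.

Assume that $\Phi_*$ has degree $j\ge1$. The part of degree $j-1$ of the last identity is $(m(\mu)-m(\mu'))\cdot\nabla[\Phi_*]_j=0$, where $m(\mu)$ is the mean of $\mu$. These differences of means span $\mathbb R^d$, because the covariance matrix of $m$ under $Q$ is at least $\lambda_0\mathrm{Id}$. Thus $[\Phi_*]_j=0$, which is absurd. Hence $\Phi_*=0$ and then $f_*=0$, a contradiction. $\square$

**Example 3. Solutions that never settle.** Strong coupling produces many solutions to which Proposition 4 applies. The reduction to an ordinary differential equation is in the spirit of [29] and [17].

Let $f$ be a polynomial field of degree $p$ with $[f]_p\in\mathcal A$. Let $D=\{\varphi\le0\}$ be compact, with $\varphi$ smooth and $\nabla\varphi\cdot f<0$ on $\{\varphi=0\}$. Assume that no forward orbit of $\dot x=f(x)$ in $D$ lies in an affine hyperplane. Nothing else is required of the dynamics in $D$. A simple instance is the Stuart-Landau field $f(x)=(1+i)x-|x|^2x$ on $\mathbb C$, with $D=\{1/2\le|x|\le2\}$.

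Take $\Phi(x)=\beta x$ and $X_0=x_0$ with $\varphi(x_0)<0$. We claim that, for $\beta$ large, (1) has a solution with bounded moments such that $\liminf_T\lambda_{\min}(\Sigma_T)>0$.

First replace $m_t$ in the drift by its projection on a ball containing $D$. By Proposition 1(1) and (4), the map $m\mapsto(\mathbb EX_t)_{t\ge0}$ is continuous on $C(\mathbb R_+,\mathbb R^d)$, with uniformly bounded and uniformly Lipschitz values. The Schauder-Tychonoff theorem gives a fixed point.

Let $\tau$ be the first time at which $\varphi(m_t)=0$ or $|\dot m_t-f(m_t)|=1$. Before $\tau$, the projection is inactive, $\dot m_t=\mathbb Ef(X_t)$, and $y\cdot f(m_t+y)\le C$ for all $y$. Itô's formula for $Y=X-m$ gives

$$
\tfrac d{dt}\mathbb E|Y_t|^{2p}\le C+(C-2p\beta)\,\mathbb E|Y_t|^{2p},
$$

with $C$ independent of $\beta$. Since $Y_0=0$, we get $|\dot m_t-f(m_t)|\le C\beta^{-1/(2p)}$ up to time $\tau$. For large $\beta$ this excludes both ways of reaching $\tau$. So $\tau=\infty$ and $X$ solves (1). Its moments are bounded by Proposition 1(1).

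Finally, there are $L,c,\epsilon>0$ such that every curve in $D$ with $|\dot m-f(m)|\le\epsilon$ satisfies $\int_0^L(e\cdot m_t-\ell)^2dt\ge c$ for all unit vectors $e$ and all $\ell\in\mathbb R$. Otherwise the Arzelà-Ascoli theorem would give a forward orbit in a hyperplane. Summing over consecutive intervals of length $L$ proves the claim.

## 5. MAIN LEMMAS

The *reciprocal characteristics* of a field $b$ are

$$
\mathsf C(t)=\big(E_b(t),\operatorname{curl}b(t)\big),\qquad E_b=\partial_tb+\tfrac12\nabla\big(|b|^2+\operatorname{div}b\big).
$$

They are the coefficients of $d\omega$, where $\omega$ is the space-time 1-form

$$
\omega=b\cdot dx-\tfrac12\big(|b|^2+\operatorname{div}b\big)\,dt. \tag{6}
$$

For $b\in\mathcal B$, $\mathsf C(t)$ belongs to the finite-dimensional space $\mathcal E$ of pairs whose entries are quasi-polynomials of degree at most $2p$ with frequencies in $\Xi+\Xi$. The map $t\mapsto\mathsf C(t)$ and all its derivatives are bounded, uniformly on $\mathcal B$.

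In general $\mathsf C$ does not determine $b$. On the line, the drifts $1$, $-1$ and $\tanh x$ all have $\mathsf C=0$. This is a real statistical obstruction: a Brownian motion started at $0$ with a symmetric random drift $\pm1$ has the law of the diffusion with drift $\tanh x$ (see [28]). The first lemma shows that superlinear confinement removes the obstruction algebraically.

Call a function of $(b,t)\in\mathcal B\times\mathbb R_+$ *readable* if each of its coordinates is a finite sum $\sum_ic_i(a)Y_i(t)$, where $c_i$ is Lipschitz on $\mathcal A$ and $Y_i(t)$ is a product of coordinates of $\mathsf C(t),\mathsf C'(t),\mathsf C''(t),\dots$. The formula must be the same for all $(b,t)$. Readable functions are stable under sums, products and $\partial_t$.

**Lemma 1.**

1. *The quantity $Q(a)=(\frac12\nabla|a|^2,\operatorname{curl}a)$ is a fixed linear function of $\mathsf C(t)$, and $\|a-a'\|\lesssim\|Q(a)-Q(a')\|$ on $\mathcal A$.*
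2. *The field $b(t)$ is readable.*

Next, let $B$ be a standard Brownian bridge in $\mathbb R^d$ on $[0,1]$. For a 1-form $\alpha$ in the variables $(s,u)\in\mathbb R\times\mathbb R^d$, write $\int_B\alpha$ for its Stratonovich integral along $s\mapsto(s,B_s)$. Fix $N\ge1$. In the space of 1-forms with polynomial coefficients of degree at most $N$, choose monomial forms $\omega_1,\dots,\omega_D$ that form a basis of a complement of the closed forms. Set $I=(\int_B\omega_i)_{i\le D}$.

**Lemma 2.** *There are an integer $n$ and an $\mathbb R^D$-valued polynomial $F$ in $(B_{1/n},\dots,B_{(n-1)/n})$ such that*

$$
\mathbb E[F\,P(I)]=\mathbb E[\nabla P(I)]\quad\text{for every polynomial }P\text{ of degree at most }N. \tag{7}
$$

**Lemma 3.** *There is $\gamma>0$, depending only on $d,p,\Xi$, with the following property. For every integer $\nu\ge1$ there are an integer $n$ and functions $H_\delta$, $0<\delta\le1$, such that*

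$$
\widehat{\mathsf C}(t)=H_\delta(X_t,X_{t+\delta/n},\dots,X_{t+\delta})\in\mathcal E
$$

*satisfies, for every $q\ge1$, uniformly over $t\ge0$ and over all $\mathcal B$-diffusions,*

$$
\|\widehat{\mathsf C}(t)\|_q\lesssim\delta^{-\gamma},\qquad\big\|\mathbb E[\widehat{\mathsf C}(t)\mid X_t,X_{t+\delta}]-\mathsf C(t)\big\|_q\lesssim\delta^{\nu}. \tag{8}
$$

The nearly parametric rate comes from the fact that $\gamma$ does not depend on $\nu$. The last lemma says that the monomials are good instruments.

**Lemma 4.** *For all $q\ge2$ and $\epsilon>0$ there are $r$ and $A$ with the following property. For every $g$ with $|g|\le\langle\cdot\rangle^q$, there are numbers $(w_Z)_{Z\in\mathcal Z_r}$ with $\sum w_Z^2\le A^2$ such that, for all $\mathcal B$-diffusions and all $t\ge r$,*

$$
\Big|\mu_t(g)-\sum_{Z\in\mathcal Z_r}w_ZZ_t\Big|\le\epsilon .
$$

## 6. CONCLUDING REMARKS

Under [H1]-[H3] and [S$_\lambda$], one particle gives the parameter at the usual rate up to a factor $T^{o(1)}$, whatever the dynamics of the population. The flow of laws is never reconstructed. Only time averages of its polynomial correlations are used.

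The result concerns rates. We have not controlled the constants, which may grow very fast as $\varepsilon\to0$, and we prove no limit law. We do not know whether the factor $T^{o(1)}$ can be removed. Lemma 1 uses both the finite rank of the interaction and the superlinear confinement, so other kernels require a different argument. A tagged particle in a finite system is not treated here.

## 7. APPENDIX

We use the following classical facts.

**(A1) Girsanov's formula** ([16], Chap. 7). If $b$ is locally bounded and (2) does not explode, the law of $X$ on a bounded interval is equivalent to that of Brownian motion with the same initial law. The density is $L=\exp(\int b\cdot dX-\frac12\int|b|^2dt)$. In Stratonovich form, $L=\exp\int_X\omega$, with $\omega$ given by (6). Stochastic integrals are limits in probability of Riemann sums, so they may be computed after conditioning on the endpoints.

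**(A2) Integrals along a bridge.** Suppose that the coefficients of $\alpha$ and their first derivatives in $u$ are bounded by $\varrho\langle u\rangle^l$ on $[0,1]\times\mathbb R^d$. Then $\|\int_B\alpha\|_q\le C_{q,l}\,\varrho$. This follows from $dB_s=d\widetilde W_s-B_s\,ds/(1-s)$, from $\|B_s\|_q\lesssim\sqrt{1-s}$ and from the Burkholder-Davis-Gundy inequality.

**(A3) Wiener chaos** ([11], Chaps. 4-6). A limit in probability of polynomials of bounded degree in a Gaussian process belongs to a finite sum of Wiener chaoses, and has moments of all orders. Its conditional expectation given finitely many values of the process is a polynomial in these values.

**(A4) Harris' theorem** [9]. Let $P$ be a Markov kernel and $V\ge0$, with $PV\le\varrho V+C$ and $\varrho<1$. Suppose that $P(x,\cdot)\ge c\,\pi_0$ on $\{V\le R\}$, for a probability $\pi_0$, some $c>0$ and some $R>2C/(1-\varrho)$. Then $P$ is a strict contraction for the distance $\int(1+\beta V)\,d|\mu-\mu'|$. Both $\beta>0$ and the contraction factor depend only on $\varrho,C,c,R$. The statement can therefore be iterated along different kernels that share these constants.

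**(A5) Davydov's inequality** ([26], Chap. 1). If $\alpha$ is the strong mixing coefficient between $\sigma(Y)$ and $\sigma(Y')$, then $|\operatorname{Cov}(Y,Y')|\le C\alpha^{1/2}\|Y\|_4\|Y'\|_4$, with $C$ universal.

## 8. PROOFS OF SECTION 2

**Proof of Proposition 1.** We have $x\cdot b(t,x)\le C-c|x|^{p+1}$. With $V=1+|x|^q$, the generator of (2) therefore satisfies $\mathcal L_tV\le C-V$. This gives non-explosion and

$$
P^b_{s,t}V\le e^{-(t-s)}V+C,
$$

hence (1).

By (A1), the transition density from $x$ to $y$ over one unit of time is the Gaussian density multiplied by the expectation of $L$ under the Brownian bridge from $x$ to $y$. For $|x|\le R$ and $|y|\le1$, the bridge expectation of $|\log L|$ is bounded by (A2). Jensen's inequality then bounds the transition density from below. Together with (1), this gives (3). Together with (A4), it gives (2).

For (4), the relative entropy between the two path laws is

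$$
\tfrac12\int_0^L\mathbb E|b-b'|^2(t,X_t)\,dt\lesssim\sup_{t\le L}\|b(t)-b'(t)\|^2 .
$$

Pinsker's inequality bounds the total variation distance. The Cauchy-Schwarz inequality and (1) then give the result. $\square$

By (2), the Markov property and (A5), every $\mathcal B$-diffusion satisfies

$$
|\operatorname{Cov}(Y,Y')|\lesssim e^{-c(t-s)}\|Y\|_4\|Y'\|_4 \tag{9}
$$

whenever $Y$ depends on the path before time $s$ and $Y'$ on the path after time $t\ge s$.

**Proof of Proposition 2.** We have $b(t)=a_{\theta_0}+v(t)$ with $v(t)=\mu_t(h(\theta_0,\cdot))$. Let $G$ be a smooth function on $(\mathbb R^d)^j$ that has polynomial growth together with all its derivatives. Itô's formula for $j$ independent copies of $X$ gives $\frac d{dt}\mu_t^{\otimes j}(G)=\mu_t^{\otimes(j+1)}(\widetilde G)$, where

$$
\widetilde G(y_1,\dots,y_{j+1})=\sum_{i\le j}\Big(k(\theta_0,y_i,y_{j+1})\cdot\nabla_{y_i}G+\tfrac12\operatorname{tr}\nabla^2_{y_i}G\Big).
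$$

The function $\widetilde G$ is of the same type as $G$. By induction, each derivative of $v$ is the integral of a function of polynomial growth against a tensor power of $\mu_t$. It is bounded uniformly, by [H2] and [H3]. $\square$

## 9. PROOFS OF SECTION 3

**Proof of Proposition 3.** Write $k(\theta_0+w)=k(\theta_0)+\dot k_w$, and set

$$
\chi(w,\mu)=\int\Big|\int\dot k_w(x,y)\,\mu(dy)\Big|^2\mu(dx).
$$

If (1) fails, there are $T_n\to\infty$ and unit vectors $w_n$ with $\int_0^{T_n}\chi(w_n,\mu_t)\,dt\le T_n/n$. Let $L_n=\min(n,T_n)^{1/2}$. Some interval $[t_n,t_n+L_n]\subset[T_n/2,T_n]$ then carries an integral $O(L_n/n)$, which tends to $0$.

The processes $X_{t_n+\cdot}$ are tight by [H3], and the fields $b(t_n+\cdot)$ are equicontinuous by Proposition 2. Along a subsequence, $w_n\to w$, the fields converge locally uniformly, and $X_{t_n+\cdot}$ converges in law to a process $X^*$. By uniform integrability, $X^*$ solves (1) with parameter $\theta_0$, and its marginals satisfy $\int_0^\infty\chi(w,\mu^*_t)\,dt=0$. Replacing $\theta_0$ by $\theta_0+sw$ therefore leaves the drift along $X^*$ unchanged. $\square$

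**Proof of Theorem 1.** By Lemma 1(2),

$$
Z_t=\sum_ic_i(a)Y_{i,t},
$$

where the $c_i$ are Lipschitz and each $Y_i$ has the form

$$
Y_t=\prod_{j=1}^{J}\mathsf C^{(e_j)}_{l_j}(t-s_j),\qquad s_j\in[0,r].
$$

Here $\mathsf C_l$ is a coordinate of $\mathsf C$. Add the coordinates of $\mathsf C(t)$ to this finite list of products. Let $\bar J$ and $\bar e$ bound the number of factors and the orders of derivation in the list. Set

$$
\Gamma=\bar J(\gamma+\bar e),\qquad\rho=\min\Big(\kappa,\frac\varepsilon{2\Gamma}\Big),
$$

and choose an integer $\nu\ge\bar e+1/(2\rho)$. Let $n$ be given by Lemma 3, and let $\delta$ be the smallest multiple of $n\Delta$ that is at least $T^{-\rho}$. Since $\Delta\le T^{-\rho}$, we have $T^{-\rho}\le\delta\le(n+1)T^{-\rho}$. We may assume that $T$ is large, since for bounded $T$ the choice $\widehat Z_t=0$ satisfies (4).

*Step 1. Estimation of one product.* Fix a sampling time $t\in[r,T-1]$. Cut the grid $t+\delta\mathbb Z$ into blocks of $\nu$ consecutive points, labelled cyclically by $1,\dots,J$. Let $t_{j,1},\dots,t_{j,\nu}$ be the first block with label $j$ lying to the right of $t-s_j$. These $J$ blocks are disjoint, and block $j$ is within distance $O(\delta)$ of $t-s_j$.

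Lagrange interpolation gives deterministic weights $w_{j,i}=O(\delta^{-\bar e})$ such that

$$
\mathsf C^{(e_j)}_{l_j}(t-s_j)=\sum_{i=1}^\nu w_{j,i}\,\mathsf C_{l_j}(t_{j,i})+O(\delta^{\nu-\bar e}).
$$

Define

$$
\widehat Y_t=\prod_{j=1}^J\ \sum_{i=1}^\nu w_{j,i}\,\widehat{\mathsf C}_{l_j}(t_{j,i}),
$$

with $\widehat Y_t=1$ if $J=0$. This statistic uses only sampling times in $[t-r,t+1]$.

Condition on the values of $X$ on the grid, which include $X_t$. By the Markov property, the pieces of the path on distinct cells of the grid are conditionally independent, and the conditional law of each piece depends only on its endpoints. Hence the $J$ factors of $\widehat Y_t$ are conditionally independent. By (8), the conditional expectation of factor $j$ differs from the bounded number $\mathsf C^{(e_j)}_{l_j}(t-s_j)$ by $O(\delta^{\nu-\bar e})$ in every $L^q$. Hölder's inequality gives

$$
\mathbb E[\widehat Y_t\,g(X_t)]=Y_t\,\mu_t(g)+O(\delta^{\nu-\bar e}),\qquad\|\widehat Y_t\,g(X_t)\|_4\lesssim\delta^{-\Gamma}.
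$$

By (9), the covariance between the terms at times $t$ and $t'$ is $O(\delta^{-2\Gamma}e^{-c|t-t'|})$. Therefore

$$
\mathbb E\Big(\operatorname{Av}[\widehat Y_t\,g(X_t)]-\operatorname{Av}[Y_t\,\mu_t(g)]\Big)^2\lesssim\delta^{2(\nu-\bar e)}+\frac{\delta^{-2\Gamma}}T\lesssim T^{-1+\varepsilon}. \tag{10}
$$

*Step 2. Estimation of $a$.* By Lemma 1(1) and (10) with $g=1$, there is an estimator $\widehat Q$ of $Q(a)$ with mean square error $O(T^{-1+\varepsilon})$. Let $\widehat a$ minimize $\|Q(\cdot)-\widehat Q\|$ on $\mathcal A$. Then $\|Q(\widehat a)-Q(a)\|\le2\|\widehat Q-Q(a)\|$, so $\mathbb E\|\widehat a-a\|^2\lesssim T^{-1+\varepsilon}$.

*Step 3. Conclusion.* Set $\widehat Z_t=\sum_ic_i(\widehat a)\widehat Y_{i,t}$. The error in (4) equals

$$
\sum_ic_i(\widehat a)\operatorname{Av}\big[\widehat Y_{i,t}\,g(X_t)-Y_{i,t}\,\mu_t(g)\big]+\sum_i\big(c_i(\widehat a)-c_i(a)\big)\operatorname{Av}\big[Y_{i,t}\,\mu_t(g)\big].
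$$

The $c_i$ are bounded and Lipschitz, and the last averages are bounded. Steps 1 and 2 give (4). $\square$

**Proof of Theorem 2.** By (3), the deterministic counterpart of (5) is

$$
\overline\Lambda(\theta)=\sum_{Z\in\mathcal Z_r}\sum_l\Big(\operatorname{Av}\big[Z_t\,\mu_t\big(k_l(\theta_0,\cdot)-k_l(\theta,\cdot)\big)\big]\Big)^2 .
$$

*Step 1. Uniform approximation.* The difference $\operatorname{Av}[\widehat Z_tk_l(\theta,X_t)-Z_t\mu_t(k_l(\theta,\cdot))]$ is smooth in $\theta$. By [H2], Theorem 1 applies to each of its derivatives. Use the Sobolev embedding $H^{d'}\subset L^\infty$ on a ball containing $\Theta$, and Theorem 1 for $Zb_l$ with $g=1$. We find that $\mathcal R=\sup_\Theta|\Lambda_T^{1/2}-\overline\Lambda^{1/2}|$ satisfies

$$
\mathbb E\mathcal R^2\le C_{r,\varepsilon}\,T^{-1+\varepsilon},
$$

where $C_{r,\varepsilon}$ does not depend on $\lambda$. Since $\overline\Lambda(\theta_0)=0$, the definition of the estimator gives

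$$
\overline\Lambda(\widehat\theta_T^{\,r,\varepsilon})^{1/2}\le2\mathcal R. \tag{11}
$$

*Step 2. Coercivity.* Let $\theta\ne\theta_0$, and set

$$
g_l=\frac{k_l(\theta_0,\cdot)-k_l(\theta,\cdot)}{|\theta-\theta_0|},\qquad u_l(t)=\mu_t(g_l).
$$

By [H2], the $g_l$ and their first two derivatives have polynomial growth, uniformly in $(\theta,\theta_0)$. So the $u_l$ are uniformly bounded and, by Itô's formula, uniformly Lipschitz.

By [H3] and [S$_\lambda$], $T^{-1}\int_0^T\sum_lu_l^2\,dt\ge c\lambda$. Hence $\sum_l\operatorname{Av}[u_l^2]\ge c\lambda/2$ as soon as $\Delta+r/T$ is below a threshold that depends only on $\lambda$.

Apply Lemma 4 to the $g_l$, divided by a common constant, with $\epsilon$ a small multiple of $\lambda$. This defines $r(\lambda)$ and weights $w_{l,Z}$, $Z\in\mathcal Z_{r(\lambda)}$, whose Euclidean norm is at most some $A(\lambda)$. For $r\ge r(\lambda)$, replace one factor $u_l$ in $\operatorname{Av}[u_l^2]$ by its approximation. We obtain

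$$
\frac{c\lambda}4\le\sum_l\sum_{Z\in\mathcal Z_{r(\lambda)}}w_{l,Z}\operatorname{Av}[Z_t\,u_l(t)]\le A(\lambda)\,\frac{\overline\Lambda(\theta)^{1/2}}{|\theta-\theta_0|}.
$$

With (11), this yields

$$
\mathbb E|\widehat\theta_T^{\,r,\varepsilon}-\theta_0|^2\le C(\lambda)\,C_{r,\varepsilon}\,T^{-1+\varepsilon}. \tag{12}
$$

For fixed $r$, the threshold condition holds for large $T$. As $\Theta$ is bounded, (1) follows.

For (2), let $r_T\to\infty$ so slowly that $r_T\le\log T$ and $C_{r_T,1/r_T}\le\log T$ for large $T$. For each $\lambda$, (12) eventually applies and gives the bound $C(\lambda)\,T^{-1+1/r_T}\log T$. $\square$

## 10. PROOFS OF SECTION 5

**Proof of Lemma 1.** We start with two facts about a curl-free quasi-polynomial field $u$ of degree at most $j$. Note that each frequency component of $u$ is curl-free.

*(a) We have $u=\nabla U$, where $U$ is a quasi-polynomial of degree at most $j+1$ that depends linearly on $u$.*

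For the frequency $0$, this is the Poincaré lemma. For $\xi\ne0$, the operator $\xi\cdot\nabla$ is invertible on the functions $P(x)e^{i\xi\cdot x}$ with $\deg P\le j$, being the sum of $i|\xi|^2\mathrm{Id}$ and a nilpotent operator. If $u$ has the single frequency $\xi$, let $U=(\xi\cdot\nabla)^{-1}(\xi\cdot u)$. Then

$$
(\xi\cdot\nabla)(\nabla U-u)=\nabla(\xi\cdot u)-(\xi\cdot\nabla)u=0,
$$

so $\nabla U=u$.

*(b) If $a\in\mathcal A$ and $a\cdot[u]_j=0$, then $[u]_j=0$.*

The hypothesis holds frequency by frequency. For the frequency $0$, write $[u_0]_j=\nabla U$ with $U$ polynomial. Then $U$ is constant along the orbits of $\dot x=a(x)$. All these orbits tend to $0$, so $U$ is constant.

For $\xi\ne0$, the part of degree $j$ of the equation $\operatorname{curl}(u_\xi e^{i\xi\cdot x})=0$ shows that $[u_\xi]_j=P\xi$ for a scalar polynomial $P$. Thus $(a\cdot\xi)P=0$. The polynomial $a\cdot\xi$ is not zero, because $a(\xi)\cdot\xi<0$. Hence $P=0$.

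*Proof of (1).* The component of $E_b$ with frequency $0$ and degree $2p-1$ is $\frac12\nabla|a|^2$. The component of $\operatorname{curl}b$ with frequency $0$ and degree $p-1$ is $\operatorname{curl}a$. This proves the first assertion.

With $\bar a=(a+a')/2\in\mathcal A$ and $u=a-a'$, we have

$$
Q(a)-Q(a')=\big(\nabla(\bar a\cdot u),\operatorname{curl}u\big).
$$

By (b) with $j=p$, the right side is an injective linear function of $u\in\mathcal H$. Its smallest singular value is bounded below on the compact set $\mathcal A$.

*Proof of (2).* Let $\mathcal V_j$ be the space of curl-free elements of $\mathcal V$ of degree at most $j$, with $\mathcal V_{-1}=\{0\}$. For $j=p-1,\dots,-1$, we construct a readable field $c_j$ such that $b(t)-c_j(t)\in\mathcal V_j$. The case $j=-1$ is the claim.

Let $G$ be a linear map with values in $\mathcal V$ such that $\operatorname{curl}G(\operatorname{curl}v)=\operatorname{curl}v$ for all $v\in\mathcal V$. We may take

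$$
c_{p-1}=a+G(\operatorname{curl}b-\operatorname{curl}a).
$$

Suppose that $c_j$ has been constructed, with $j\ge0$. By (a), $u=b-c_j=\nabla U$. Then

$$
E_b-E_{c_j}=\nabla\psi,\qquad\psi=a\cdot u+(c_j-a)\cdot u+\tfrac12|u|^2+\tfrac12\operatorname{div}u+\partial_tU .
$$

Since $c_j-a\in\mathcal V$, the last four terms of $\psi$ have degrees at most $p-1+j$, $2j$, $j$ and $j+1$. All these are smaller than $p+j$. Hence

$$
[\psi]_{p+j}=a\cdot[u]_j .
$$

Now $\nabla\psi$ determines $\psi$ linearly up to a constant, and $E_b-E_{c_j}$ is readable. So $a\cdot[u]_j$ is readable.

Let $\mathcal U_j$ be a complement of $\mathcal V_{j-1}$ in $\mathcal V_j$. By (b), the linear map $T_a:u\mapsto a\cdot[u]_j$ is injective on $\mathcal U_j$. Its left inverse $(T_a^*T_a)^{-1}T_a^*$ is a Lipschitz function of $a\in\mathcal A$. Applied to $a\cdot[u]_j$, it returns the $\mathcal U_j$-component of $u$, which is therefore readable. Adding this component to $c_j$ gives $c_{j-1}$. $\square$

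**Proof of Lemma 2.** For a path $h$, write $I(h)=(\int_h\omega_i)_{i\le D}$. All smooth paths below vanish at $0$ and $1$.

*Step 1. The differential of $I$ is onto at some smooth path.* The derivative of $h\mapsto\int_h\alpha$ in a smooth direction $g$ is

$$
\int_0^1d\alpha_{(s,h_s)}\big((0,g_s),(1,\dot h_s)\big)\,ds. \tag{13}
$$

On $\operatorname{span}(\omega_i)$, consider the linear forms

$$
\alpha\mapsto d\alpha_{(s,u)}\big((0,e),(1,v)\big),\qquad s\in(0,1),\quad u,v,e\in\mathbb R^d .
$$

If they all vanish at $\alpha$, then $d\alpha=0$, so $\alpha=0$. We can thus choose $D$ of them, with parameters $(s_j,u_j,v_j,e_j)$, that form a basis of the dual space. After a small perturbation, the $s_j$ are distinct.

Take a smooth path $h^0$ with $h^0(s_j)=u_j$ and $\dot h^0(s_j)=v_j$. Suppose that (13) vanishes at $h^0$ for all $g$. Then $d\alpha_{(s,h^0_s)}((0,e),(1,\dot h^0_s))=0$ for all $s$ and $e$, and the values $s=s_j$ give $\alpha=0$. Hence there are directions $g_1,\dots,g_D$ such that $\det(\partial_{g_j}I_i(h^0))\ne0$.

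*Step 2. No nonzero polynomial $P$ satisfies $P(I(B))=0$ almost surely.* Let $H=\operatorname{span}(h^0,g_1,\dots,g_D)$. The monomial form $\omega_i$ is homogeneous in $(u,du)$, of some degree $d_i$. We have $d_i\ge1$, because the forms $s^lds$ are closed. By expanding, for $h\in H$,

$$
I_i(B+h)=I_i(h)+\big(\text{a polynomial in }h\text{ of degree less than }d_i\text{, with random coefficients}\big),
$$

and $I_i(h)$ is homogeneous of degree $d_i$. So $\det(\partial_{g_j}I_i(B+\tau h^0))$ is a polynomial in $\tau$ whose leading coefficient is the nonzero determinant of Step 1. Almost surely, the image of the map $h\mapsto I(B+h)$ on $H$ therefore has an interior point.

Suppose that $P(I(B))=0$ almost surely. By the Cameron-Martin theorem, almost surely $P(I(B+h))=0$ for all $h$ in a countable dense subset of $H$, and hence for all $h\in H$. Thus $P$ vanishes on an open set, and $P=0$.

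*Step 3. Construction of $F$.* Let $(P_j)$ be the monomials of degree at most $N$ in $D$ variables. By Step 2, the Gram matrix of the $P_j(I)$ in $L^2$ is invertible. Set

$$
\overline P_j=\mathbb E[P_j(I)\mid B_{1/n},\dots,B_{(n-1)/n}].
$$

As $n\to\infty$ along powers of $2$, $\overline P_j\to P_j(I)$ in $L^2$. Fix $n$ such that the Gram matrix of the $\overline P_j$ is invertible. There is then a linear combination $F_i$ of the $\overline P_j$ such that

$$
\mathbb E[F_i\,P_j(I)]=\mathbb E[F_i\,\overline P_j]=\mathbb E[\partial_iP_j(I)]\quad\text{for all }j .
$$

By (A3), $F_i$ is a polynomial in $B_{1/n},\dots,B_{(n-1)/n}$. $\square$

**Proof of Lemma 3.** The space $\mathcal E$ is finite-dimensional and consists of analytic functions. So there is $r_0$ such that its elements are determined by their derivatives of order at most $r_0$ at $0$. Set $\gamma=(r_0+3)/2$. Choose $N\ge4(\nu+\gamma)$, and let $n$ and $F$ be given by Lemma 2. We may assume that $\delta$ is small, since otherwise $H_\delta=0$ is suitable. We write $O(\delta^\infty)$ for a quantity that is $O(\delta^j)$ for every $j$.

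*Step 1. Rescaling.* Set

$$
x=X_t,\qquad z=\frac{X_{t+\delta}-X_t}{\sqrt\delta},\qquad B_s=\frac{X_{t+\delta s}-X_t}{\sqrt\delta}-sz,\quad 0\le s\le1,
$$

and evaluate $F$ and $I$ at this path $B$. Under the true law $\mathbb P$, the variables $x$, $z$ and $F$ are bounded in every $L^q$, by Proposition 1(1).

Let $\mathbb P_0$ be the law on $[t,t+\delta]$ of a Brownian motion started from $\mu_t$. Under $\mathbb P_0$, $B$ is a standard bridge independent of $(x,z)$. We denote by $\mathbb E_{\rm br}$ the expectation over this bridge, with $(x,z)$ fixed.

Let $\alpha$ be the pull-back of the form (6) by the affine map

$$
(s,u)\mapsto\big(t+\delta s,\ x+\sqrt\delta\,(sz+u)\big).
$$

By (A1), $L=d\mathbb P/d\mathbb P_0=\exp\int_B\alpha$. For $s\in[0,1]$, the derivatives of order $j$ of the coefficients of $\alpha$ are bounded by $C_j\,\delta^{(j+1)/2}(\langle x\rangle\langle z\rangle\langle u\rangle)^{C_j}$.

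Write the Taylor polynomial of degree $N$ of $\alpha$ at the origin as $\sum_i\eta_i\omega_i+dU$. The vector $\eta$ and the polynomial $U$ depend on the path only through $(x,z)$. We obtain

$$
\log L=\eta\cdot I+U(1,0)-U(0,0)+R, \tag{14}
$$

where $R$ is the integral of the Taylor remainder along $B$. By Taylor's formula and (A2), there is an exponent $l$, independent of $q$, such that

$$
|\eta|\lesssim\delta^{1/2}(\langle x\rangle\langle z\rangle)^l,\qquad(\mathbb E_{\rm br}|R|^q)^{1/q}\lesssim\delta^{1+N/2}(\langle x\rangle\langle z\rangle)^l. \tag{15}
$$

*Step 2. Truncation.* Define the events

$$
G_0=\{(\langle x\rangle\langle z\rangle)^l\le\delta^{-1/8}\},\qquad G=\{|I|\le\delta^{-1/8},\ |R|\le\delta^{N/2}\}.
$$

By (15) and Markov's inequality, $\mathbb P_0(G^c\mid x,z)=O(\delta^\infty)$ uniformly on $G_0$. Also $\mathbb P_0(G_0^c)=O(\delta^\infty)$.

To pass from $\mathbb P_0$ to $\mathbb P$, let $G_1=\{\sup_{[t,t+\delta]}|X|\le\delta^{-1/(2p)}\}$. This supremum has bounded moments, so $\mathbb P(G_1^c)=O(\delta^\infty)$. On $G_1$ we have $\int_t^{t+\delta}|b|^2\lesssim1$. Since $L^2\exp(-\int|b|^2)$ is the terminal value of an exponential supermartingale, $\mathbb E_0[L^2\mathbf 1_{G_1}]\lesssim1$. The Cauchy-Schwarz inequality then gives

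$$
\mathbb P(G_0^c\cup G^c)\lesssim\mathbb P_0(G_0^c\cup G^c)^{1/2}+\mathbb P(G_1^c)=O(\delta^\infty). \tag{16}
$$

*Step 3. Conditional bias.* The term $U(1,0)-U(0,0)$ in (14) depends only on $(x,z)$, so it cancels under conditioning:

$$
\mathbb E[(F-\eta)\mathbf 1_G\mid x,z]=\mathbb P(G\mid x,z)\ \frac{\mathbb E_{\rm br}[(F-\eta)\mathbf 1_G\,e^{\eta\cdot I+R}]}{\mathbb E_{\rm br}[\mathbf 1_G\,e^{\eta\cdot I+R}]}. \tag{17}
$$

Let $\exp_j$ be the Taylor polynomial of degree $j$ of the exponential function. On $G_0\cap G$ we have $|\eta\cdot I|\lesssim\delta^{1/4}$, hence

$$
e^{\eta\cdot I+R}=\exp_N(\eta\cdot I)+O(\delta^{N/4})=\exp_{N-1}(\eta\cdot I)+O(\delta^{N/4}).
$$

On $G_0$, the denominator in (17) is thus $1+O(\delta^{1/4})$. In the numerator, use the first expansion for the term in $F$ and the second for the term in $\eta$. The indicator $\mathbf 1_G$ can then be removed at the cost of $O(\delta^\infty)$. The numerator becomes

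$$
\mathbb E_{\rm br}[F\exp_N(\eta\cdot I)]-\eta\,\mathbb E_{\rm br}[\exp_{N-1}(\eta\cdot I)]+O(\delta^{N/4}).
$$

The first two terms cancel exactly, by (7) with $P(y)=\exp_N(\eta\cdot y)$. Since $F-\eta$ is bounded in every $L^q$, (16) controls the contribution of $G_0^c\cup G^c$. Therefore

$$
\big\|\mathbb E[F\mid x,z]-\eta\big\|_q\lesssim\delta^{N/4}. \tag{18}
$$

*Step 4. Return to the original variables.* Write $M=\operatorname{curl}b$. At $s=0$,

$$
d\alpha=\delta^{3/2}\sum_i\Big(E_{b,i}+\sum_jz_jM_{ji}\Big)ds\wedge du_i+\delta\sum_{i<j}M_{ij}\,du_i\wedge du_j,
$$

where $E_b$ and $M$ are evaluated at $(t,x+\sqrt\delta u)$. The forms $d\alpha$ and $\sum_i\eta_i\,d\omega_i$ have the same derivatives at the origin up to the order $N-1\ge r_0$. Hence the spatial derivatives of order at most $r_0$ of $\mathsf C(t)$ at the point $x$ are known linear functions of $\eta$, with coefficients $O(\delta^{-\gamma}\langle z\rangle)$.

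The space $\mathcal E$ is invariant under translations, and the translation by $x$ has norm $O(\langle x\rangle^{2p})$ on it. By the choice of $r_0$, there is a linear map $\Pi_{\delta,x,z}$, which does not depend on $b$ or $t$, such that

$$
\mathsf C(t)=\Pi_{\delta,x,z}\,\eta,\qquad\|\Pi_{\delta,x,z}\|\lesssim\delta^{-\gamma}\langle z\rangle\langle x\rangle^{2p}.
$$

Set $\widehat{\mathsf C}(t)=\Pi_{\delta,x,z}F$. This is a function of $X_t,X_{t+\delta/n},\dots,X_{t+\delta}$. The first bound in (8) follows from Hölder's inequality. The second follows from (18), since $N/4-\gamma\ge\nu$. $\square$

**Proof of Lemma 4.** By Proposition 1(1)-(2), there is an integer $L$ such that

$$
|\mu_t(g)-P^b_{t-L,t}\,g(0)|\le\epsilon/3
$$

for all $t\ge L$, all $\mathcal B$-diffusions and all $g$ with $|g|\le\langle\cdot\rangle^q$.

Let $\mathcal B_L$ be the closure in $C([0,L],\mathcal W)$ of the restrictions of the elements of $\mathcal B$. It is compact. By Proposition 1(1) and (4), the functions $\Psi_g(b)=P^b_{0,L}\,g(0)$ are uniformly bounded and equicontinuous on $\mathcal B_L$. By the Arzelà-Ascoli theorem, they admit a finite $\epsilon/3$-net in $C(\mathcal B_L)$.

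The functions $b\mapsto b_l(L-s)$, with $s$ dyadic in $[0,L]$, separate the points of $\mathcal B_L$. By the Stone-Weierstrass theorem, each element of the net is within $\epsilon/3$ of a polynomial in these functions. Choose $r\ge L$ such that these finitely many polynomials involve only monomials of $\mathcal Z_r$, and let $A$ bound the Euclidean norms of their coefficients. It remains to evaluate them at the shifted field $b(t-L+\cdot)$, whose restriction to $[0,L]$ belongs to $\mathcal B_L$. $\square$

## REFERENCES

[1] Andersen, E.B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. B* **32**, 283-301.

[2] Clark, J.M.C. (1991). A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, 45-59. Gordon and Breach.

[3] Comte, F., Genon-Catalot, V. and Larédo, C. (2025). Nonparametric moment method for scalar McKean-Vlasov stochastic differential equations. *ESAIM Probab. Stat.*

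[4] Dawson, D.A. (1983). Critical dynamics and fluctuations for a mean-field model of cooperative behavior. *J. Statist. Phys.* **31**, 29-85.

[5] Della Maestra, L. and Hoffmann, M. (2023). The LAN property for McKean-Vlasov models in a mean-field regime. *Stoch. Proc. Appl.* **155**, 109-146.

[6] Engert, M. (1970). Finite dimensional translation invariant subspaces. *Pacific J. Math.* **32**, 333-343.

[7] Genon-Catalot, V. and Larédo, C. (2023). Parametric inference for ergodic McKean-Vlasov stochastic differential equations. *Preprint hal-04071936*; *Bernoulli* **30** (2024).

[8] Genon-Catalot, V. and Larédo, C. (2024). Inference for ergodic McKean-Vlasov stochastic differential equations with polynomial interactions. *Ann. Inst. H. Poincaré Probab. Statist.* **60**.

[9] Hairer, M. and Mattingly, J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109-117. Birkhäuser.

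[10] Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029-1054.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[12] Kasonga, R.A. (1990). Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* **50**, 865-875.

[13] Krener, A.J. (1997). Reciprocal diffusions in flat space. *Probab. Theory Relat. Fields* **107**, 243-281.

[14] Lalley, S.P. and Nobel, A.B. (2006). Denoising deterministic time series. *Dyn. Partial Differ. Equ.* **3**, 259-279.

[15] Levy, B.C. and Krener, A.J. (1993). Dynamics and kinematics of reciprocal diffusions. *J. Math. Phys.* **34**, 1846-1875.

[16] Liptser, R.S. and Shiryaev, A.N. (2001). *Statistics of Random Processes I*, 2nd edition. Springer.

[17] Luçon, E. and Poquet, C. (2020). Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction: a slow-fast dynamics approach. *Comm. Math. Phys.* **373**, 907-969.

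[18] McGoff, K., Mukherjee, S., Nobel, A. and Pillai, N. (2015). Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.* **43**, 1-29.

[19] McKean, H.P. (1966). A class of Markov processes associated with nonlinear parabolic equations. *Proc. Natl. Acad. Sci. USA* **56**, 1907-1911.

[20] Mourrat, J.-C. and Pillaud-Vivien, L. (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. *arXiv:2604.11134*.

[21] Nash, O., Pavliotis, G.A. and Kantas, N. (2026). Likelihood-based inference for multi-species stochastic interacting particle systems. *arXiv:2612.03975*.

[22] Pavliotis, G.A. and Zanoni, A. (2022). A method of moments estimator for interacting particle systems and their mean field limit. *arXiv:2212.00403*.

[23] Pavliotis, G.A. and Zanoni, A. (2025). Linearization of ergodic McKean SDEs and applications. *arXiv:2501.13655*.

[24] Pavliotis, G.A. and Zanoni, A. (2025). A Fourier-based inference method for learning interaction kernels in particle systems. *arXiv:2505.05207*.

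[25] Pisarenko, V.F. and Sornette, D. (2004). Statistical methods of parameter estimation for deterministically chaotic time series. *Phys. Rev. E* **69**, 036122.

[26] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

[27] Roelly, S. and Thieullen, M. (2005). Duality formula for the bridges of a Brownian diffusion: application to gradient drifts. *Stoch. Proc. Appl.* **115**, 1677-1700.

[28] Rogers, L.C.G. and Pitman, J.W. (1981). Markov functions. *Ann. Probab.* **9**, 573-582.

[29] Scheutzow, M. (1986). Periodic behavior of the stochastic Brusselator in the mean-field limit. *Probab. Theory Relat. Fields* **72**, 425-462.

[30] Sharrock, L., Kantas, N. and Pavliotis, G.A. (2026). Efficient online learning in interacting particle systems. *arXiv:2602.20875*.

[31] Sharrock, L., Kantas, N. and Pavliotis, G.A. (2026). Recursive maximum likelihood estimation for interacting particle systems using virtual particles. *arXiv:2605.00786*.
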